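# A Short Proof of Posterior Consistency in Bayesian Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article revisits the posterior consistency theorem of Guhaniyogi and Spencer for tensor response regression with the multiway stick breaking shrinkage prior. The theorem asserts both $L_2$-consistency and near sparsity of the posterior. We show that each assertion can fail under the stated hypotheses, so the theorem cannot be proved at its stated strength. We then prove a corrected theorem in about a page, using one bound on the noise and one bound on the prior mass. The proof needs no tests, no sieves and no sparsity of the true tensor, and it gives an almost sure contraction rate. The correction raises the threshold that defines near sparsity and adds one growth condition. That condition follows from the original ones whenever the number of predictors and the entries of the true margins are bounded by a power of the largest tensor dimension.

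**Keywords and phrases:** multiway stick breaking shrinkage prior, PARAFAC decomposition, posterior consistency, spectral norm, tensor response.

## 1. Introduction

Imaging experiments often record an entire array at each time point, together with a few scalar predictors. The array typically has far more cells than there are time points, so the regression coefficients need some structure. Guhaniyogi and Spencer (2021), henceforth GS, give each coefficient a low rank PARAFAC decomposition and place a shrinkage prior on its margins. Their main theorem states that the posterior concentrates on tensors that are close to the truth in $L_2$ and have few cells above a small threshold. All references to GS below are to the manuscript version in which this result is Theorem 3.1. The journal version has not been compared with it.

The argument of GS constructs exponentially consistent tests from least squares estimators over candidate supports, using chi-square bounds of Song and Liang (2017). It then bounds the prior mass through the root of a polynomial, Anderson's lemma and integration over four layers of hyperparameters. In closely related work, Suzuki (2014) uses sieves to obtain a rate of the same form as ours, for a scalar response and Gaussian priors on the margins.

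Our proof rests on a single observation. Every tensor drawn from the prior differs from the truth by a tensor of bounded rank. The noise is nearly orthogonal to all such differences at once, however large their margins are. The log likelihood ratio is therefore trapped between two deterministic quadratics, and a crude bound on the prior mass finishes the proof.

The tools have precedents. Bounding a posterior directly on an event that controls the noise is the strategy of Castillo et al. (2015) and Gao et al. (2020). The net argument for the spectral norm is that of Tomioka and Suzuki (2014). Pairing it with an orthogonal expansion of a low rank tensor is standard in frequentist tensor estimation; see, for example, Wang and Li (2020). The telescoping step from margins to cells appears in both Suzuki (2014) and GS. Our counterexamples use the principle that sets of very small prior mass have small posterior mass (Ghosal and van der Vaart, 2007). We prove each of these facts in the form needed. Our contributions are their combination into a short proof, the corrected statement and the counterexamples.

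Section 2 recalls the model and the prior. Section 3 states the original claim and the corrected theorem. Section 4 states the counterexamples, and Section 5 concludes. Proofs are in the Appendix, whose first part contains the entire consistency proof.

## 2. Framework & Model

### 2.1. Basic Notation

The outer product $\gamma_1\circ\cdots\circ\gamma_D$ of vectors $\gamma_j\in\mathbb R^{p_j}$ has entry $\prod_j\gamma_{j,v_j}$ in cell $v=(v_1,\dots,v_D)$. The vectors $\gamma_j$ are its margins. For arrays of any shape, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the entrywise Euclidean inner product and norm. We write $e_i$ for a coordinate vector and $\sigma_d(K)$ for the $d$th largest singular value of a matrix $K$.

### 2.2. Model framework

The responses $Y_t\in\mathbb R^{p_1\times\cdots\times p_D}$ satisfy

$$Y_t=\sum_{k=1}^m\Gamma_kx_{k,t}+E_t,\quad t=1,\dots,T,\qquad \Gamma_k=\sum_{r=1}^R\gamma^{(r)}_{1,k}\circ\cdots\circ\gamma^{(r)}_{D,k}.\tag{2.1}$$

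The error series $E_v=(E_{1,v},\dots,E_{T,v})'$ are independent $N(0,\Sigma)$ vectors across cells. GS take $\Sigma$ to be a known AR(1) covariance in their theory; here it may be any known positive definite matrix. Let $X$ be the $T\times m$ design matrix, and put $S=X'\Sigma^{-1}X$.

### 2.3. Multiway stick breaking shrinkage prior

The coefficients $\Gamma_1,\dots,\Gamma_m$ are independent and identically distributed under the prior, so we drop $k$ in describing it. Draw $\alpha$ uniformly from a fixed finite set of positive numbers, and then draw $\xi_1,\dots,\xi_{R-1}$ independently from $Beta(1,\alpha)$. Set $\xi_R=1$ and $\phi_r=\xi_r\prod_{l<r}(1-\xi_l)$, so that $\sum_r\phi_r=1$. The remaining layers are

$$\tau\sim IG(a_\tau,b_\tau),\quad\lambda_{jr}\sim Ga(a_\lambda,b_\lambda),\quad w_{jr,i}\sim Exp(\lambda_{jr}^2/2),\quad\gamma^{(r)}_{j,i}\sim N(0,\tau\phi_rw_{jr,i}).$$

A normal variable with exponentially distributed variance is Laplace. Hence, equivalently,

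$$\gamma^{(r)}_{j,i}=\frac{\sqrt{\tau\phi_r}}{\lambda_{jr}}\,u^{(r)}_{j,i},\tag{2.2}$$

where the $u^{(r)}_{j,i}$ have the standard Laplace density $e^{-|u|}/2$ and are independent of each other and of $(\tau,\phi,\lambda)$.

## 3. Posterior consistency in tensor response regression

### 3.1. Notations

The order $D$, the ranks and the hyperparameters are fixed. The dimensions $m,p_1,\dots,p_D$, the design and the true coefficient $\Gamma^0=(\Gamma_1^0,\dots,\Gamma_m^0)$ may depend on $T$. Write $\pi$ for the prior, $\Pi_T$ for the posterior and $\mathbb E_0$ for expectation under the truth. Put

$$\Delta=\Gamma-\Gamma^0,\qquad p=m\prod_jp_j,\qquad q=\sum_jp_j,\qquad N=mq,$$

and let $s$ be the number of nonzero cells of $\Gamma^0$. Given $\epsilon>0$, a count $\tilde s$ and a threshold $a_T$, define

$$\mathcal B_T=\{\text{at least }\tilde s\text{ cells of }\Gamma\text{ exceed }a_T\text{ in absolute value}\},$$

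$$\mathcal C_T=\{\|\Delta\|_2>\epsilon\},\qquad\mathcal A_T=\mathcal B_T\cup\mathcal C_T.$$

Positive constants $c,C$ do not depend on $T$ and may change from line to line.

### 3.2. Main results

GS assume the following.

- **(a)** Each $\Gamma^0_k$ is a sum of $R_0<R$ outer products whose margins have finite norm.
- **(b)** $s\log p=o(T)$.
- **(c)** $\tilde s\log p=O(T)$.
- **(d)** $m\sum_jp_j\log p_j=o(T)$.
- **(e)** The eigenvalues of $S$, and hence of its principal submatrices, lie in $[T\lambda_0^2,T\lambda_1^2]$ for fixed $\lambda_0,\lambda_1>0$.

Their claim is that these conditions imply

$$\Pi_T(\mathcal A_T)\to0\quad\text{a.s.}\tag{3.1}$$

with $a_T=\epsilon/(2p)$. Section 4 shows that this is false. To state what is true, let $M\ge2$ bound the absolute entries of the true margins. It may depend on $T$.

**Theorem 3.1.** *Assume (a), (e) and $N\le T$ for large $T$, and put*

$$\delta^2=\frac{N\log(MT)}{T}.$$

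*There is a constant $A$ such that, almost surely, for all large $T$,*

$$\Pi_T(\|\Delta\|_2>A\delta)\le e^{-T\delta^2}\le1/T.$$

**Corollary 3.2.** *Assume (a), (d), (e) and*

- **(d′)** $N\log(mM)=o(T)$.

*Then $\Pi_T(\mathcal C_T)\to0$ a.s. for every $\epsilon>0$. Moreover, (3.1) holds whenever $\tilde s>s$ and $a_T\ge\epsilon/\sqrt{\tilde s-s}$.*

**Remark:** Conditions (b) and (c) are not needed. Condition (d′) follows from (d) whenever $mM$ is at most a fixed power of $\max_jp_j$. In particular, for a nonscalar response with boundedly many predictors and bounded true margins, the $L_2$ assertion of GS holds under (a), (d) and (e) alone.

## 4. Counterexamples

Both examples have $\Sigma=I_T$ and $X'X=TI_m$. Since $m<T$, the columns of $X$ can be taken centered. The first example shows that the threshold $\epsilon/(2p)$ cannot be retained for any choice of $\tilde s$ allowed by (c).

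**Theorem 4.1.** *Let $m=1$, $D=2$, $p_1=p_2=\lfloor T^{3/4}\rfloor$, $R>R_0=1$ and $\Gamma^0=T^{-1/2}e_1\circ e_1$. Conditions (a), (b), (d), (d′) and (e) hold. Nevertheless, for every $\epsilon>0$ and every $\tilde s$ satisfying (c), the threshold $a_T=\epsilon/(2p)$ gives $\mathbb E_0\Pi_T(\mathcal B_T)\to1$.*

The second shows that neither $m$ nor $M$ can be deleted from the logarithm in (d′).

**Theorem 4.2.** *Let $D=3$, $R_0=10$ and $R=11$. There are sequences of models satisfying (a)–(e), and an $\epsilon>0$, for which $\mathbb E_0\Pi_T(\mathcal C_T)\to1$. One may require either (i) that $M$ is bounded, or (ii) that $m=1$.*

**Remark:** These failures correspond to two steps in GS. The type II error bound in their Theorem 8.1 is asserted on $\mathcal A_T$, but its derivation applies only on $\mathcal C_T\setminus\mathcal B_T$. Their final display treats an $L_\infty$ ball as a subset of the $L_2$ ball of the same radius, whereas the inclusion goes the other way. Their appendix also mentions a condition (f), which the manuscript does not state.

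## 5. Conclusion

Posterior consistency in this model comes from low rank. The proof uses only two properties of the prior: it is supported on tensors of bounded rank, and it gives enough mass to one ball around the truth. It therefore applies to any other prior with these properties. Near sparsity at the scale $1/p$ does not hold in general, and we do not claim that the replacement threshold in Corollary 3.2 is the smallest possible.

## Appendix

### A.1. Proof of consistency

Define tensors $G_1,\dots,G_m$ by $(G_{1,v},\dots,G_{m,v})'=X'\Sigma^{-1}E_v$. For each $k$, the cells of $G_k$ are independent $N(0,S_{kk})$ variables, and $S_{kk}\le T\lambda_1^2$. With $\Delta_v=(\Delta_{1,v},\dots,\Delta_{m,v})'$, the log likelihood ratio of $\Gamma$ against $\Gamma^0$ is

$$\ell(\Gamma)=\langle G,\Delta\rangle-\tfrac12\sum_v\Delta_v'S\Delta_v.\tag{A.1}$$

The next two results assume the hypotheses of Theorem 3.1. The first controls the noise.

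**Theorem A.1.** *Let $C_1=6\lambda_1(2R)^{D/2}$. Almost surely, for all large $T$, every $\Gamma$ of the form (2.1) satisfies $|\langle G,\Delta\rangle|\le C_1T\delta\|\Delta\|_2$.*

*Proof.* Let $g_k$ be the maximum of $|\langle G_k,u_1\circ\cdots\circ u_D\rangle|$ over unit vectors $u_j$. By comparing volumes, the unit sphere of $\mathbb R^{p_j}$ has a $1/(2D)$-net with at most $(1+4D)^{p_j}$ points. Moving the maximizers to these nets, one at a time, loses at most $g_k/(2D)$ at each step. So the maximum over the nets is at least $g_k/2$. The Gaussian tail bound and a union bound give, for large $T$,

$$P\Big(\max_kg_k>6\lambda_1\sqrt{Tq\log T}\Big)\le2m(1+4D)^q\,T^{-9q/2}\le2T^{-2}.$$

By the Borel–Cantelli lemma, almost surely this event occurs only finitely often.

Each $\Delta_k$ is a sum of at most $2R$ outer products. For each $j$, choose an orthonormal basis of the span of their $j$th margins. The outer products of these basis vectors form an orthonormal family of size at most $(2R)^D$, and its span contains $\Delta_k$. The Cauchy–Schwarz inequality gives $|\langle G_k,\Delta_k\rangle|\le(2R)^{D/2}g_k\|\Delta_k\|_2$. Now sum over $k$, using $\sum_k\|\Delta_k\|_2\le\sqrt m\|\Delta\|_2$ and $\sqrt{TN\log T}\le T\delta$. □

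The second result bounds the prior mass near the truth.

**Theorem A.2.** *There is a constant $C_2$ such that $\pi(\|\Delta\|_2\le\delta)\ge e^{-C_2T\delta^2}$ for all large $T$.*

*Proof.* With prior probability at least $(cM^{-2a_\tau})^m$, every $\tau$ lies in $[M^2,2M^2]$, every $\lambda_{jr}$ lies in $[1,2]$, and every $\xi_r$ with $r<R$ lies in $[1/3,2/3]$. Condition on such values. By (2.2), the $RN$ margin entries are independent Laplace variables with scales in $[cM,2M]$. Their densities are therefore at least $c/M$ on $[-2M,2M]$.

Pad the true decompositions with zero margins to length $R$, and put $\eta=(MT)^{-D-1}$. All margin entries lie within $\eta$ of their true values with prior probability at least

$$(cM^{-2a_\tau})^m(c\eta/M)^{RN}\ge(MT)^{-C_2N}=e^{-C_2T\delta^2}.$$

On this event, changing one factor at a time bounds each cell of $\Delta$ by $RD(2M)^{D-1}\eta$ in absolute value. There are $p\le N^D\le T^D$ cells, so $\|\Delta\|_2\le C/T\le\delta$ for large $T$. □

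**Proof of Theorem 3.1**

Take $A\ge4C_1/\lambda_0^2$. By (A.1), (e) and Theorem A.1, almost surely for all large $T$, every $\Gamma$ of the form (2.1) satisfies

$$\ell(\Gamma)\le-\tfrac14\lambda_0^2A^2T\delta^2\quad\text{if }\|\Delta\|_2>A\delta,$$

$$\ell(\Gamma)\ge-(C_1+\tfrac12\lambda_1^2)T\delta^2\quad\text{if }\|\Delta\|_2\le\delta.$$

Theorem A.2 now gives

$$\Pi_T(\|\Delta\|_2>A\delta)\le\frac{\int_{\|\Delta\|_2>A\delta}e^\ell\,d\pi}{\int_{\|\Delta\|_2\le\delta}e^\ell\,d\pi}\le\exp\Big\{-\big(\tfrac14\lambda_0^2A^2-C_1-\tfrac12\lambda_1^2-C_2\big)T\delta^2\Big\}.$$

Choose $A$ large enough that the expression in parentheses is at least $1$. □

**Proof of Corollary 3.2**

Since $M\ge2$, condition (d′) gives $N=o(T)$. Convexity gives $q\log(q/D)\le\sum_jp_j\log p_j$, so $N\log q=o(T)$ by (d). Hence

$$\delta^2=\frac{N\log(mM)}T+\frac{N\log q}T+\frac NT\log\frac TN\to0,$$

and Theorem 3.1 yields $\Pi_T(\mathcal C_T)\to0$ a.s. On $\mathcal B_T$, at least $\tilde s-s$ cells with true value zero exceed $a_T$ in absolute value. Then $\|\Delta\|_2^2>(\tilde s-s)a_T^2\ge\epsilon^2$, so $\mathcal B_T\subseteq\mathcal C_T$. □

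### A.2. Proofs of the counterexamples

Nothing below is needed for consistency. When $\Sigma=I_T$ and $X'X=TI_m$, the posterior factorizes over $k$, with log likelihood ratios $\ell_k=\langle G_k,\Delta_k\rangle-T\|\Delta_k\|_2^2/2$. The following inequality reduces both examples to estimates on the prior.

**Theorem A.3.** *For this design, every Borel set $B$ and every $b>0$,*

$$\{\mathbb E_0\Pi_T(\Gamma_k\in B)\}^2\le e^{Tb^2}\,\frac{\pi(\Gamma_k\in B)}{\pi(\|\Delta_k\|_2\le b)}.$$

*Proof.* Put $\mathcal N=\int_Be^{\ell_k}d\pi$, $\mathcal D=\int e^{\ell_k}d\pi$ and $V=\{\|\Delta_k\|_2\le b\}$. Since $\mathcal N/\mathcal D\le\sqrt{\mathcal N/\mathcal D}$, the Cauchy–Schwarz inequality bounds the left side by $\mathbb E_0\mathcal N\cdot\mathbb E_0\mathcal D^{-1}$. It also gives $\mathcal D^{-1}\le\pi(V)^{-2}\int_Ve^{-\ell_k}d\pi$. The result follows from $\mathbb E_0e^{\ell_k}=1$ and $\mathbb E_0e^{-\ell_k}=e^{T\|\Delta_k\|_2^2}$. □

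**Proof of Theorem 4.1**

The listed conditions are immediate. Put $n=\lfloor T^{3/4}\rfloor$ and take $T$ large. By (2.2),

$$\Gamma_{il}=\sum_r\beta_ru_{ir}v_{lr},\qquad\beta_r=\frac{\tau\phi_r}{\lambda_{1r}\lambda_{2r}},$$

with independent standard Laplace variables $u_{ir},v_{lr}$. The $2R+1$ variables $1/\tau$ and $\lambda_{jr}$ are independent and gamma distributed.

With probability at least $e^{-CT^{5/12}}$, all these gamma variables exceed $2T^{5/12}$. The conditional mean of $\|\Gamma\|_2^2$ is then $4n^2\sum_r\beta_r^2\le1/(16T)$. Markov's inequality gives

$$\pi(\|\Delta\|_2\le2T^{-1/2})\ge e^{-CT^{5/12}}.\tag{A.2}$$

With probability at least $1-e^{-cT^{11/24}}$, all the gamma variables are at most $T^{11/24}$, and then some $\beta_r\ge T^{-11/8}/R$. Condition on such values of $(\tau,\phi,\lambda)$. Call a cell small if $|\Gamma_{il}|\le a_T$. Each cell is small with probability at most

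$$\eta_T=\sup_yP\big(|u_{11}v_{11}-y|\le RT^{11/8}a_T\big).$$

This tends to zero, because $a_T=O(T^{-3/2})$ and $u_{11}v_{11}$ has a continuous distribution.

Let $B$ be the event that more than half of all cells are small. On $B$, the same is true on one of the $n$ cyclic diagonals $\{i-l\equiv d\bmod n\}$. Cells on such a diagonal share no row or column, so they are conditionally independent. Therefore

$$\pi(B)\le e^{-cT^{11/24}}+n2^n\eta_T^{n/2}\le2e^{-cT^{11/24}}.$$

Since $11/24>5/12$, Theorem A.3 and (A.2) give $\mathbb E_0\Pi_T(B)\to0$. Outside $B$, at least $n^2/2$ cells exceed $a_T$ in absolute value, and (c) forces $\tilde s\le n^2/2$ for large $T$. □

**Proof of Theorem 4.2**

We construct a true tensor of rank ten lying close to a tensor of rank two. We then show that the prior favors the latter by more than the likelihood can offset. Throughout, $T$ is large.

*Step 1: the true tensor.* Let $(c_{-2},\dots,c_2)=(1,-4,6,-4,1)/24$. The sums $\sum_zc_zz^l$ vanish for odd $l$ and equal $0,0,1,5,21$ for $l=0,2,4,6,8$. For $0\le\rho\le1$, define the $4\times3\times5$ tensor

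$$J_\rho=\sum_{z=-2}^2c_z\,(z^3,1,z,\rho z^2)\circ(z,1,z^2)\circ(1,\rho z,\rho z^2,\rho z^3,\rho z^4).$$

Then $J_0=e_1\circ e_1\circ e_1$. The fibers $J_\rho(i,j,\cdot)$ at $(i,j)=(4,3),(3,3),(2,3),(3,2),(2,2)$ are the rows of

$$\rho\begin{pmatrix}1&0&5\rho&0&21\rho\\0&1&0&5&0\\0&0&1&0&5\\0&0&0&1&0\\0&0&0&0&1\end{pmatrix}.\tag{A.3}$$

Put $n=\lfloor\log T\rfloor$. Let $H_\rho$ be the $8\times6\times10$ block diagonal sum of two copies of $J_\rho$, padded with zeros to size $8\times6\times n$. We regard such a tensor as a $48\times n$ matrix whose columns are its $8\times6$ slices. The only nonzero columns of $H_0$ are the first, $F_1=e_1\circ e_1$, and the sixth, $F_2=e_5\circ e_4$.

Let $Q$ be the linear map that deletes rows $1,5$ and columns $1,4$ from a slice. It retains both copies of the fibers in (A.3), and the triangular matrix there has a uniformly bounded inverse. So, for an absolute constant $\epsilon_0\in(0,1)$,

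$$\|H_\rho-H_0\|_2\le C\rho,\qquad\sigma_{10}(QH_\rho)\ge2\epsilon_0\rho.\tag{A.4}$$

Take $\Gamma_k^0=\mu H_\rho$ for every $k$, where $\rho=1/(\mu\sqrt m)$ and

$$\text{(i)}\ \ m=\lfloor T/n^{3/2}\rfloor,\ \mu=1,\qquad\text{or}\qquad\text{(ii)}\ \ m=1,\ \mu=e^T.$$

In both cases $s\le120m$, $\log p=O(n)$ and $mn\log n=o(T)$. Thus (a)–(e) hold, with any $\tilde s$ allowed by (c), and $M$ is bounded in case (i). In both cases we also have

$$1\le\mu\le1/\rho,\qquad\log(1/\rho)\ge n/3,\qquad T/m=o\{n\log(1/\rho)\}.\tag{A.5}$$

Fix $k$ and write $Z=\Gamma_k/\mu$.

*Step 2: a ball containing $H_0$ has large prior mass.* By (A.5), with prior probability at least $\rho^C$,

$$\tau\in[\mu^{2/3},2\mu^{2/3}],\qquad\text{all }\lambda_{jr}\in[1,2],\qquad\xi_1\in[1/3,2/3],\qquad\xi_2\ge1-\rho^2.$$

Condition on such values. The margins $\mu^{-1/3}\gamma_j^{(r)}$ of $Z$ have independent Laplace entries. Their scales lie in $[1/4,2]$ for $r\le2$ and are at most $2\rho$ for $r\ge3$.

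Require the $2(n+14)$ entries with $r\le2$ to be within $\rho/n$ of the entries of the coordinate vectors forming $H_0$. Require the other $9(n+14)$ entries to lie in $[-2\rho,2\rho]$. These requirements have conditional probability at least $(c\rho/n)^{2(n+14)}2^{-9(n+14)}$. They imply $\|Z-H_0\|_2\le C\rho+C\rho^3\sqrt n=O(\rho)$. Hence (A.4) and (A.5) give, for some constant $C_3$,

$$\pi(\|Z-H_\rho\|_2\le C_3\rho)\ge\rho^{2n+o(n)}.\tag{A.6}$$

*Step 3: a closer fit forces large singular values.* By (2.2), $Z=KU$. Here $U$ is an $11\times n$ matrix of independent standard Laplace variables, with columns $u_1,\dots,u_n$. The matrix $K$ is independent of $U$, and each of its $11$ columns is an $8\times6$ matrix of rank at most one. Write $\sigma_d=\sigma_d(K)$, $U_*=(u_1,\dots,u_{10})$ and $h=\rho^{-1/20}$. We claim that $\|Z-H_\rho\|_2\le\epsilon_0\rho$ and $\|U_*\|_2\le h$ together imply

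$$\sigma_1\sigma_2\ge\rho^{-1/4}\qquad\text{or}\qquad\sigma_1\sigma_2\sigma_3\ge\rho^{3/4}.\tag{A.7}$$

Suppose both inequalities fail. Since $Ku_1=F_1+O(\rho)$ and $Ku_6=F_2+O(\rho)$, we have $\sigma_2\ge1/(2h)$. Thus every column $L$ of $K$ satisfies $\|L\|_2\le\sigma_1\le2h\rho^{-1/4}$.

The parallelepiped spanned by $Ku_1,Ku_6,L$ has volume at most $h^2\sigma_1\sigma_2\sigma_3\le h^2\rho^{3/4}$. Its base, spanned by $Ku_1,Ku_6$, has area at least $1/2$. So $L$ is within $2h^2\rho^{3/4}$ of the span of $Ku_1,Ku_6$. It is therefore within

$$2h^2\rho^{3/4}+C\rho\|L\|_2\le Ch^2\rho^{3/4}$$

of the span of $F_1,F_2$. This bounds every entry of $L$ other than $L_{11}$ and $L_{54}$.

Since $(Ku_1)_{11}\ge1/2$ and $\|u_1\|_2\le h$, some column $L$ has $|L_{11}|\ge1/(8h)$. As $L$ has rank one,

$$|L_{ij}|=\frac{|L_{i1}L_{1j}|}{|L_{11}|}\le Ch^5\rho^{3/2}=C\rho^{5/4}\qquad(i\ne1,\ j\ne1).$$

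In particular, $\|QL\|_2$ and $|L_{54}|$ are $O(\rho^{5/4})$. The same reasoning with $Ku_6$ gives a column $\tilde L$ with $|\tilde L_{54}|\ge1/(8h)$ and $\|Q\tilde L\|_2=O(\rho^{5/4})$. Their $(5,4)$ entries show that $L$ and $\tilde L$ are different columns.

Removing these two columns shows that $QKU_*$ is within $O(h\rho^{5/4})=o(\rho)$ of a matrix of rank at most $9$. Since $H_\rho$ vanishes after its tenth column, $\sigma_{10}(QH_\rho)\le\epsilon_0\rho+o(\rho)$. This contradicts (A.4) and proves (A.7).

*Step 4: the smaller ball has small prior mass.* The density of $u_i$ is at most $e^{-\|u\|_2}$. So its orthogonal projections have densities bounded by an absolute constant. Projecting onto the leading right singular vectors of $K$ gives

$$\pi(\|Ku_i\|_2\le\rho\mid K)\le\frac{C\rho^d}{\sigma_1\cdots\sigma_d},\qquad d=2,3.$$

Under (A.7), this probability is at most $C\rho^{9/4}$. The event $\|Z-H_\rho\|_2\le\epsilon_0\rho$ requires $\|Ku_i\|_2\le\rho$ for every $i>10$, and these requirements are independent given $K$. Also $\pi(\|U_*\|_2>h)\le110e^{-h/11}\le\rho^{3n}$ by (A.5). Therefore

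$$\pi(\|Z-H_\rho\|_2\le\epsilon_0\rho)\le\rho^{3n}+(C\rho^{9/4})^{n-10}=\rho^{9n/4+o(n)}.\tag{A.8}$$

*Step 5: the posterior.* Recall that $\mu\rho=m^{-1/2}$, and apply Theorem A.3 with $b=C_3/\sqrt m$. By (A.5), (A.6) and (A.8),

$$\big\{\mathbb E_0\Pi_T(\|\Delta_k\|_2\le\epsilon_0/\sqrt m)\big\}^2\le e^{C_3^2T/m}\rho^{n/4+o(n)}\to0,$$

uniformly in $k$. If $\|\Delta\|_2\le\epsilon_0/2$, then at least $m/2$ indices $k$ satisfy $\|\Delta_k\|_2\le\epsilon_0/\sqrt m$. Markov's inequality applied to the number of such indices gives $\mathbb E_0\Pi_T(\|\Delta\|_2\le\epsilon_0/2)\to0$. The theorem follows with $\epsilon=\epsilon_0/2$. □
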